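# Universality and Undecidability of the Impact of Exploration on Q-Learning Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration is commonly expected to push multi-agent Q-Learning towards equilibrium, at some cost in payoff. We show that no such law holds in general, even for two agents who follow the smooth Q-Learning dynamics with a common exploration rate.

First, take any smooth family of inward-pointing vector fields on a ball, indexed by a compact range of positive exploration rates, and any continuous target payoffs in $[0,1]$. We construct a single game, with payoffs in $[0,1]$ and a unique, interior Nash Equilibrium, in which Q-Learning reproduces the family and the payoffs to any given accuracy. It does so on a manifold which attracts every interior trajectory. The number of actions and the units of time and exploration depend on the target and the accuracy.

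Second, consider games with rational payoffs and no assumption on their Nash Equilibria. For a fixed, large number of actions, it is undecidable whether Q-Learning converges from all interior initial conditions, either at a given exploration rate or at every rate. Nor can any algorithm estimate the best Social Welfare over rates and initial conditions, across all such games, with a smaller error than a constant guess. All of these are worst-case results.

## 1. Introduction

An agent who learns in a game must choose how much to explore. This choice affects both whether learning settles down and how much it earns. For smooth Q-Learning (Sato & Crutchfield, 2003; Tuyls et al., 2006), the first effect is understood at two extremes. In special games any positive rate suffices: learning reaches an equilibrium in network zero-sum games (Leonardos et al., 2021) and the set of equilibria in potential games (Leonardos & Piliouras, 2022). In arbitrary games, a rate which is large compared with the payoffs forces convergence (Hussain et al., 2023b).

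Hussain et al. (2023a) studied the ground in between. For network games with a unique, interior Nash Equilibrium, they confine Q-Learning to a neighbourhood of equilibrium which shrinks as exploration grows. They also give examples and experiments in which Social Welfare falls as the dynamics settle. This suggests a general trade-off, to be managed by tuning one parameter. We therefore ask:

*Which laws govern the dependence of convergence and performance on the exploration rate, and can this dependence be worked out from the payoffs?*

**Main Contributions** We first show that, on a compact range of rates, the dependence can be prescribed at will, up to a small error and a choice of units (Theorem 3.1). This holds for two agents and a unique, interior Nash Equilibrium. In one such game, increasing exploration can switch the dynamics between global convergence, multiple equilibria, cycles and chaos in any finite order, whilst Social Welfare follows an independently chosen continuous curve.

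We then show that, in general two-agent games, the dependence cannot be computed. Global convergence is undecidable at a given rate (Theorem 4.1). So is convergence at every rate, the property for which zero-sum and potential games are valued (Theorem 4.2). Hence no decidable class of games consists of exactly the games with this property. The same theorem shows that one cannot decide whether some rate lets non-convergent learning outperform the equilibrium, even by almost the entire payoff range.

**Related Work** Sufficient conditions for convergence have been sharpened for networks (Hussain et al., 2024) and for logit systems (Wang, 2026). Chaos at low exploration is observed in random games (Galla & Farmer, 2013). Particular non-monotone effects are also known. Kianercy & Galstyan (2012) find $2\times2$ games with one Nash Equilibrium and extra rest points at intermediate rates. Leonardos & Piliouras (2022) show that bifurcations of equilibria can produce large gains or losses in payoff.

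The closest results are due to Andrade et al. (2021; 2023). They show that replicator dynamics in matrix games can approximate arbitrary dynamical systems and simulate Turing machines, so that reachability from a given initial condition is undecidable. Their model has no exploration, and they embed one system at a time. We prescribe a whole family through the exploration rate, and we control the limit of every interior trajectory. Attracting copies of arbitrary flows go back to Smale (1976) for competing species and appear in Vakulenko (2000) for other dissipative systems.

Whether stability is decidable for differential equations was asked by Arnold (1976). Negative answers were given for vector fields involving sines (da Costa & Doria, 1993) and for saturated linear maps (Blondel et al., 2001). Our reduction borrows the encoding of Diophantine equations by sines from Richardson (1968), and two-phase clocks from Branicky (1995) and Graça et al. (2008). The difficulty here is to make the computation sound from every initial condition and under any amount of additional exploration.

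## 2. Preliminaries

We study network games with two agents joined by one edge. Agent $k\in\{1,2\}$ has a finite action set $S_k$ and a mixed strategy $\mathbf x_k$ in the simplex $\Delta_k$, and $\Delta=\Delta_1\times\Delta_2$. The reward vectors are $r_1=A^{12}\mathbf x_2$ and $r_2=A^{21}\mathbf x_1$, and the payoffs are $u_k=\langle\mathbf x_k,r_k\rangle$. The game is *symmetric* if $A^{12}=A^{21}$. We write $|\cdot|$ for the Euclidean norm and apply scalar functions to vectors componentwise.

**Definition 2.1** (Equilibria)**.** A profile $\mathbf x$ is a *Quantal Response Equilibrium* (QRE) at rate $T>0$ if $x_{ki}\propto\exp(r_{ki}/T)$ for both agents. It is a *Nash Equilibrium* (NE) if each $\mathbf x_k$ maximises $\langle\cdot,r_k\rangle$ over $\Delta_k$.

Performance is measured by the time-averaged Social Welfare
$$TSW=\limsup_{t\to\infty}\frac1t\int_0^t(u_1+u_2)(\mathbf x(s))\,ds .$$

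**Learning Model** Both agents follow smooth Q-Learning with exploration rate $T>0$:
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}-\langle\mathbf x_k,r_k\rangle+T\sum_{j\in S_k}x_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{SQL}$$
Initial conditions are always interior. The trajectories are then given by $x_{ki}\propto e^{\xi_{ki}}$, where the *logits* solve
$$\dot\xi_k=-T\xi_k+r_k.\tag{1}$$
The rest points are the QRE. Adding to $u_k$ a function of the opponent's action changes neither (SQL) nor the NE. Multiplying all payoffs and $T$ by $\lambda>0$ only rescales time.

A solution is *bounded entire* if it is defined and bounded on all of $\mathbb R$. Since rewards are bounded, the bounded entire solutions of (1) fill a compact invariant set which attracts every solution. We call this set, and also its image in $\Delta$, the *global attractor*. We often use the following fact: where a smooth function attains its maximum over the attractor, its derivative along the flow is zero.

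**Definition 2.2** (Convergence)**.** Q-Learning *converges globally* if the global attractor is a single point. It *robustly fails to converge* if there is a non-empty open set of initial conditions whose trajectories each stay bounded away from the set of QRE.

## 3. Convergence and Performance Can Be Prescribed

Let $B$ be the closed unit ball of $\mathbb R^d$ and let $I\subset(0,\infty)$ be a compact interval. A family $F:B\times I\to\mathbb R^d$ *points inward* if $\langle z,F(z,T)\rangle<0$ whenever $|z|=1$.

**Theorem 3.1.** *Let $F$ be smooth and point inward, let $w_1,w_2:B\times I\to[0,1]$ be continuous, and let $r\ge1$ and $\varepsilon>0$. There is a two-agent game with payoffs in $[0,1]$ and a unique NE, which is interior, together with constants $\lambda,\eta>0$ and $C^r$ maps*
$$\iota:B\times I\to\operatorname{int}\Delta,\qquad \tilde F:B\times I\to\mathbb R^d,$$
*such that $\tilde F$ points inward and $\|\tilde F-F\|_{C^r(B\times I)}<\varepsilon$. For every $T\in I$, the following hold at exploration rate $\lambda T$.*

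1. *The map $\iota(\cdot,T)$ is an embedding which takes forward solutions of $\dot z=\lambda\eta\tilde F(z,T)$ to solutions of (SQL).*
2. *The manifold $\iota(B,T)$ contains the global attractor.*
3. *$|u_k(\iota(z,T))-w_k(z,T)|<\varepsilon$ for all $z\in B$ and $k=1,2$.*

We outline the proof here and give it in full in Appendix A. Its starting point is that two agents can implement any polynomial feedback.

Let $P:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $M$. In the symmetric game $\Gamma(P)$, an action is an array $s\in\{-1,1\}^{m\times M}$, with row sums $\Sigma_i(s)$. Let $\tilde P(s)$ be obtained from $P$ by replacing the $j$-th power of the $i$-th variable with $s_{i1}\cdots s_{ij}$. The payoff of $s$ against $s'$ is
$$\sum_i\Sigma_i(s)\tilde P_i(s').$$
Write the logits of agent 1 as $\xi=\sum_iv_i\Sigma_i+\xi^\perp$, with $\xi^\perp$ orthogonal to every $\Sigma_i$. Primes mark the corresponding variables of agent 2.

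**Lemma 3.2.** *In $\Gamma(P)$, the vector $v$ is a smooth function of $\mathbf x_1\in\operatorname{int}\Delta_1$, and*
$$\dot\xi^\perp=-T\xi^\perp,\qquad\dot v=-Tv+P(\tanh v')+O(|\xi'^\perp|).\tag{2}$$
*The error term is smooth and its bound is uniform. The same holds with the agents exchanged.*

A coordinate with $P_0=1$ tends to $1/T$, and so reveals the exploration rate to the opponent. The other coordinates use this information to cancel the decay $-Tv$ and put a slow copy of $F(\cdot,T)$ in its place. We then add hidden actions which force a unique, interior NE. They are so heavily outnumbered by copies of the original actions that exploring agents almost never play them.

**Corollary 3.3.** *Label finitely many disjoint compact subintervals of $I$, each with one of:*

- *(a) global convergence;*
- *(b) several asymptotically stable QRE;*
- *(c) an attracting limit cycle;*
- *(d) a hyperbolic strange attractor.*

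*Let $w:I\to[0,2]$ be continuous and let $\varepsilon>0$. There are $\lambda>0$ and a two-agent game, with payoffs in $[0,1]$ and a unique, interior NE, which has the labelled behaviour at rate $\lambda T$ whenever $T$ lies in a labelled interval. In cases (c) and (d), almost no trajectory converges. For every $T\in I$ and every initial condition, $|TSW-w(T)|\le\varepsilon$.*

**Discussion.** More exploration can thus take a game from global convergence with almost no welfare to chaos with almost maximal welfare. It can equally turn an efficient equilibrium into inefficient chaos. In our construction, welfare is set through the payoffs that each agent's actions confer on the other.

This is compatible with the trapping bound of Hussain et al. (2023a), which is weak when the rate is small relative to the payoffs. It does not contradict their experiments on random games either. Case (b) does show that a unique NE need not give a unique QRE, contrary to their Proposition 2.4, even when the NE is interior.

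## 4. Tuning Exploration Is Undecidable

Without a general law, one might still hope to analyse each game separately. The next two theorems rule out any general procedure for doing so.

**Theorem 4.1.** *There is an integer $n_0$ for which no algorithm solves the following problem. The input is a symmetric $n_0\times n_0$ game with rational payoffs, promised to satisfy one of the two statements below. The task is to decide which.*

1. *Q-Learning converges globally for every $T\ge1$.*
2. *Q-Learning robustly fails to converge for every $T$ in a neighbourhood of $1$.*

**Theorem 4.2.** *For every rational $\varepsilon\in(0,\frac12)$ there is an integer $n_1$ for which no algorithm solves the following problem. The input is a symmetric $n_1\times n_1$ game with rational payoffs in $[0,1]$. It is promised to have, at every $T>0$, a unique QRE which pays each agent at most $\varepsilon$, and to satisfy one of the two statements below. The task is to decide which.*

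1. *Q-Learning converges globally for every $T>0$.*
2. *For every sufficiently small $T$, Q-Learning robustly fails to converge, along trajectories on which each agent's payoff is eventually at least $1-\varepsilon$.*

Let $TSW^*$ be the supremum of $TSW$ over exploration rates and initial conditions. For payoffs in $[0,1]$, the constant guess $1$ is within $1$ of $TSW^*$. The two cases of Theorem 4.2 give $TSW^*\le2\varepsilon$ and $TSW^*\ge2-2\varepsilon$, so this guess cannot be improved.

**Corollary 4.3.** *For no constant $a<1$ does an algorithm compute $TSW^*$ within additive error $a$ on all two-agent games with rational payoffs in $[0,1]$.*

We reduce from Hilbert's tenth problem in the following form (Matiyasevich, 1993). There are fixed $p,g$ such that no algorithm decides whether a polynomial $D\in\mathbb Z[x_1,\dots,x_p]$ of degree at most $g$ has a root in $\mathbb Z^p$. The core of the reduction concerns the equation
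$$\dot v=-Tv+P(\tanh v)+e(t),\tag{3}$$
where $e$ is a continuous disturbance.

**Proposition 4.4.** *From $D$ one can compute a polynomial map $P:\mathbb R^{6p+2}\to\mathbb R^{6p+2}$, with rational coefficients and degree bounded in terms of $p,g$, which has these properties.*

- *(a) $\langle v-v',P(\tanh v)-P(\tanh v')\rangle\ge-\frac12|v-v'|^2$ for all $v,v'$.*
- *(b) If $T\ge1$ and $e=0$, the origin is the only rest point of (3). If moreover $D$ has no integer root, it is the only bounded entire solution.*
- *(c) If $D$ has an integer root, there are a non-empty bounded open set $\mathcal O$ and constants $e_0,\kappa>0$ as follows. Every solution with $T=1$, $v(0)\in\mathcal O$ and $|e|\le e_0$ satisfies $\tanh^2v_1+\tanh^2v_2\ge\kappa$ and $|\dot v|\ge\kappa$ for all $t\ge0$.*

The coordinates $v_1,v_2$ form a rotating clock, whose amplitude encodes a candidate root. The other coordinates decode and test the candidate within two turns. A failed test shrinks the amplitude and a successful test enlarges it. Additional exploration could corrupt the test, but whenever it is strong enough to do so, it also drains the clock. Full proofs are in Appendix B.

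**Discussion.** These games are degenerate, and we do not claim that their NE is unique. The reduction uses exact payoffs, the oscillations may be very small, and non-convergence is shown only on an open set of initial conditions. The welfare gap in Theorem 4.2 is nevertheless almost the largest possible.

## 5. Conclusion

A unique, interior Nash Equilibrium does not make convergence or performance respond in any regular way to exploration. On a compact range of rates, every inward-pointing family of flows and every continuous welfare curve can be approximated, after a choice of units. In general two-agent games, global convergence is undecidable, both at one rate and at all rates.

A trade-off between convergence and performance must therefore come from further structure, such as few actions or random payoffs. It would be useful to know the smallest games in which our phenomena occur, and whether undecidability persists when the Nash Equilibrium is unique.

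## A. Convergence and Performance Can Be Prescribed

*Proof of Lemma 3.2.* The reward vector of agent 1 is $\sum_i\Sigma_i\,\mathbb E\tilde P_i(s')$. Hence (1) splits into $\dot\xi^\perp=-T\xi^\perp$ and $\dot v=-Tv+\mathbb E\tilde P(s')$. If $\xi'^\perp=0$, the entries $s'_{ij}$ are independent with means $\tanh v_i'$, so $\mathbb E\tilde P(s')=P(\tanh v')$. Strategies are smooth, Lipschitz functions of logits, which gives (2). Finally, the $\Sigma_i$ are orthogonal to each other and to constants, so $v_i=\langle\ln\mathbf x_1,\Sigma_i\rangle/|\Sigma_i|^2$. ∎

**Lemma A.1** (Hidden Actions)**.** *Fix an $n\times n$ game and $T_->0$. There is $K>0$ such that, for every $N\ge2$, some game with a unique, interior NE has the following properties.*

*Each agent has $N$ copies of each original action, and $n$ hidden actions. For $T\ge T_-$, the subspace on which copies have equal logits is invariant, attracts exponentially and contains the global attractor.*

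*On this subspace, let $\xi\in\mathbb R^n$ be the logits of agent 1's copies and $\chi\in\mathbb R^n$ those of its hidden actions. With $\mu=1/N$,*
$$\dot\xi=-T\xi+A^{12}\mathbf p'+K\mathbf q',\qquad\dot\chi=-T\chi+K\mathbf p',\tag{4}$$
*where $(\mathbf p',\mathbf q')$ is the probability vector proportional to $(e^{\xi'},\mu e^{\chi'})$. Agent 2 obeys the corresponding equations with $A^{21}$ and $-K$.*

*Proof.* First let both agents choose a label in $S_1\sqcup S_2$. If each agent $k$ chooses from $S_k$, they receive the original payoffs. If the labels coincide, they receive $(K,-K)$. Otherwise they receive zero.

After division by $K$, this game tends as $K\to\infty$ to the zero-sum matching game on $2n$ labels, whose only NE is uniform. The NE correspondence has closed graph, so for large $K$ every NE is interior and solves the indifference equations. These linear equations are non-singular for the matching game, and hence for large $K$. So the label game has a unique NE, which is interior.

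Now give agent $k$ copies $1,\dots,N$ of each label in $S_k$. Its other labels are the hidden actions. Pair the labels of $S_1$ with those of $S_2$. When the agents play copies $a,b$ of paired labels, agent 2 pays agent 1 an additional $\theta(\mathbf 1_{a=b}-1/N)$, where $0<\theta<T_-$.

For small $\theta$, the closed graph property shows that every NE gives all labels positive mass. The conditional distributions on the copies of two paired labels must then form an NE of the $N$-action matching game, so they are uniform. The additional payments therefore vanish in expectation for every action, and the label marginals form the NE of the label game. Thus the NE is unique and interior.

Let $\Xi(t)$ be the largest difference between the logits of two copies of one action, over both agents. Two probabilities differ by at most the difference of their logarithms. Hence the upper derivative of $\Xi$ is at most $-(T-\theta)\Xi$, which proves the claims about the subspace. On it the additional payments vanish, and (1) becomes (4). ∎

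We use the global centre manifold theorem in the following form (Carr, 1981, Ch. 2; Henry, 1981, Ch. 6).

**Theorem A.2.** *For each $r\ge1$ there are $\alpha_r,C_r>0$, independent of dimension, as follows. Let $L$ be diagonal with entries at most $-1$. Let $f_1,f_2$ be smooth, with all derivatives of orders $0,\dots,r+1$ bounded in operator norm by $\alpha\le\alpha_r$. Then*
$$\dot p=f_1(p,q),\qquad\dot q=Lq+f_2(p,q)$$
*has an invariant graph $q=\Psi(p)$ with $\|\Psi\|_{C^r}\le C_r\alpha$. Along every solution, $|q-\Psi(p)|$ decays at exponential rate at least $\frac12$.*

The constants are independent of dimension because the usual proof involves only operator norms. It obtains $\Psi$ as the fixed point of $\Psi\mapsto\int_{-\infty}^0e^{-Lt}f_2(p(t),\Psi(p(t)))\,dt$, where $\dot p=f_1(p,\Psi(p))$.

*Proof of Theorem 3.1.* Assume $\varepsilon<1$. We choose parameters in the order $\eta,P,M,K,\Lambda,N,\theta,\lambda$. Until Step 4, the exploration rate is $T$ and time is measured in units of $1/T$.

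**Step 1: the polynomial.** Extend $F$ smoothly to $\mathbb R^d\times I'$, where $I'\subset(0,\infty)$ is a compact interval containing $I$ in its interior, so that $\langle v,F\rangle<0$ for all $|v|\ge1$. Put $G=F/T$. Let $\beta:\mathbb R^d\to[0,1]$ be smooth, compactly supported and equal to $1$ for $|v|\le4$. Set
$$g(v,T)=\beta(v)\big(v+\eta G(v,T)\big).$$
For small $\eta$, the inward condition gives $|g|<\max(1,|v|)$. The margin is uniform because $g$ has compact support.

As a function of $(\tanh(1/T),\tanh v)$, the map $Tg$ extends smoothly to a closed box. It can therefore be approximated in $C^{r+1}$ by polynomials $P_1,\dots,P_d$. Define
$$\bar g_i(v,T)=T^{-1}P_i(\tanh(1/T),\tanh v),\qquad\bar G=(\bar g-v)/\eta .$$
Choose the approximation so that, for some $\kappa>0$,
$$|\bar g|\le\max(1,|v|)-\kappa\ \text{ on }\mathbb R^d\times I',\qquad\|\bar G-G\|_{C^{r+1}(\{|v|\le4\}\times I')}\le\eta.\tag{5}$$
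Add a coordinate $v_0$ with $P_0=1$, and keep the notation $v=(v_1,\dots,v_d)$. Form $\Gamma(P)$ and apply Lemma A.1 with $T_-=\min I'$.

**Step 2: coordinates.** The system (4) is smooth in $\mu\ge0$. At $\mu=0$ its equations for $\xi,\xi'$ are those of $\Gamma(P)$. For large $\Lambda$, put
$$z=\frac{v+v'}2,\quad y=\frac{v-v'}2,\quad e=\Lambda\Big(v_0-\frac1T,\ v_0'-\frac1T,\ \xi^\perp,\ \xi'^\perp\Big),\quad h=\frac{(\chi,\chi')}\Lambda .$$
Let $\mathcal B_a=\{|z|,|y|,|e|,|h|\le a\}$. By Lemma 3.2, on $\mathcal B_2\times I'$ we have
$$\begin{aligned}\dot z&=\tfrac\eta2\big[\bar G(z-y,T)+\bar G(z+y,T)\big]+o_1,&\qquad\dot e&=-e+o_3,\\ \dot y&=-2y+\tfrac\eta2\big[\bar G(z-y,T)-\bar G(z+y,T)\big]+o_2,&\dot h&=-h+o_4.\end{aligned}\tag{6}$$
At $\mu=0$ the remainders $o_i$ are $O(1/\Lambda)$ in $C^{r+1}$. Taking $\Lambda$ large and then $\mu$ small makes their $C^{r+1}$ norms at most $\eta^2$.

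We next place the global attractor inside $\mathcal B_1$. By (4), its logits are bounded independently of $\mu$ and $\Lambda$. So $|h|<1$ for large $\Lambda$. On this bounded set, (4) differs from its value at $\mu=0$ by $O(\mu)$. On the attractor this gives $|e|=O(\Lambda\mu)<1$, and then
$$\dot v=-v+\bar g(v',T)+O(\mu),$$
together with the corresponding equation for $v'$. Let $R$ be the largest value of $|v|$ or $|v'|$ on the attractor. By (5), $R\le\max(1,R)-\kappa+O(\mu)$. Hence $R<1$ for small $\mu$, and so $|z|,|y|<1$.

**Step 3: the manifold.** Multiply the bracketed terms and the remainders in (6) by a cut-off which equals $1$ on $\mathcal B_1\times I$ and is supported in $\mathcal B_2\times I'$. A product of radial cut-offs has derivative bounds independent of dimension. The resulting terms therefore have $C^{r+1}$ norm $O(\eta)$, with a constant fixed before $\eta$ was chosen.

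Apply Theorem A.2 with $p=(z,T)$ and $\dot T=0$. It gives a graph $(y,e,h)=\Psi(z,T)$ with $\|\Psi\|_{C^r}=O(\eta)$, which contains every bounded entire solution of the cut-off system. The attractor lies where the cut-off equals $1$, so it lies on the graph over $B$.

The graph over $B\times I$ also lies where the cut-off equals $1$. By (5) and (6), the flow on it is $\dot z=\eta\tilde F/T$, with $\tilde F=F+O(\eta)$ in $C^r$. In the original time this reads $\dot z=\eta\tilde F$. For small $\eta$ the field $\tilde F$ points inward, so the graph over $B$ is forward invariant.

Let $\iota(z,T)$ be the strategy profile at the point of the graph above $(z,T)$. A profile determines $\xi$ and $\xi'$ up to constants, and so determines $z$ smoothly. Hence $\iota(\cdot,T)$ is an embedding.

**Step 4: payoffs.** Before choosing $\eta$, fix continuous functions $\hat w_k:[-1,1]^{d+1}\to[\frac\varepsilon4,1-\frac\varepsilon4]$ with
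$$|\hat w_k(\tanh(1/T),\tanh z)-w_k(z,T)|\le\varepsilon/4\quad\text{on }B\times I.$$
Multiply the game by $\lambda>0$ so small that its payoffs have modulus less than $\varepsilon/4$. Then add to agent $k$'s payoff the amount $\hat w_k(\Sigma(s)/M)$ when the opponent plays a copy of $s$, and $\frac12$ when the opponent plays a hidden action. All payoffs now lie in $[0,1]$ and the NE is unchanged. Claims 1 and 2 hold at rate $\lambda T$.

At $\iota(z,T)$, the opponent's hidden actions have total mass tending to $0$ with $\mu$. Its remaining play is within $O(1/\Lambda)$, in total variation, of independent entries whose row means are $(\tanh(1/T),\tanh z)+O(\eta+1/\Lambda)$. By Chebyshev's inequality, $\Sigma(s)/M$ concentrates at these means as $M\to\infty$, uniformly in the means. Since $\hat w_k$ is uniformly continuous, the parameters can be chosen so that the added term has expectation within $3\varepsilon/4$ of $w_k(z,T)$. This proves claim 3. ∎

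*Proof of Corollary 3.3.* Take $d=3$ and write $\zeta=z_1+iz_2$. For (a), (b) and (c), use the inward-pointing fields
$$-z,\qquad\big(\tfrac14z_1-z_1^3,\,-z_2,\,-z_3\big),\qquad\big((i+\tfrac14-|\zeta|^2)\zeta,\,-z_3\big).$$
For (d), modify the third field in a solid torus around its cycle, without creating zeros, so that it suspends Plykin's hyperbolic attractor of the disc. Interpolate between the labelled intervals by smooth convex combinations. Apply Theorem 3.1 with $r=1$, $w_1=w_2=w/2$ and a small tolerance.

Hyperbolic zeros and hyperbolic attractors persist under small $C^1$ perturbations, no new zeros appear, and the flow in (a) remains a contraction. Attractors within the manifold are attractors of (SQL), because the manifold attracts exponentially. In (c) and (d) the only QRE is linearly unstable, so its stable set has measure zero. The bound on $TSW$ follows from claims 2 and 3 of the theorem. ∎

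## B. Tuning Exploration Is Undecidable

Let $H$ be one plus the sum of the absolute values of the coefficients of $D$, and put $\nu=g+3$. Up to the end of the proof of Proposition 4.4, implied constants depend only on $p$ and $g$. So does a sufficiently small rational constant $\bar\rho>0$, which can therefore be built into the reduction.

**The Test** For $R\ge H/\bar\rho$ and $j=1,\dots,p$, define
$$x_j(R)=R\cos\big(\tfrac\pi2R^{\nu j}\big),\qquad f_*(R)=D(x(R))^2+R^{2g+2}\sum_j\sin^2(\pi x_j(R)).$$

**Lemma B.1.** *If $D$ has no integer root, then $f_*>\frac12$ everywhere. If it has one, there are arbitrarily large $R_-$ with $f_*(R_-)<\frac18$, each with some $R_+\in[R_--2,R_--1]$ such that $f_*(R_+)>\frac12$.*

*Proof.* For $|x|=O(R)$ we have $|D|=O(R^{g+1})$ and $|\nabla D|=O(R^g)$. If $f_*(R)\le\frac12$, every $x_j(R)$ is within $R^{-g-1}$ of an integer. When $D$ has no integer root, this gives $|D(x(R))|\ge1-O(1/R)$, a contradiction.

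Now let $a$ be an integer root and let $R_0>|a|$ be large. On any interval of length $4R_0^{1-\nu j}$ to the right of $R_0$, the phase of $x_j$ advances by at least $2\pi$. So $x_j$ takes every value in $[-R_0,R_0]$ there. Choose in turn $R_j\in[R_{j-1},R_{j-1}+4R_0^{1-\nu j}]$ with $x_j(R_j)=a_j$.

Since $|dx_j/dR|=O(R_0^{\nu j})$ and $R_p-R_j=O(R_0^{1-\nu(j+1)})$, we get $x_j(R_p)=a_j+O(R_0^{-g-2})$. Hence $f_*(R_p)=O(R_0^{-2})$, and we take $R_-=R_p$. For $R_+$, take a point of the stated interval at which $x_1=\frac12$. ∎

**The Vector Field** A point $z\in\mathbb R^{6p+2}$ consists of a *clock* $c=z_1+iz_2$ and *registers* $U_j,V_j\in\mathbb C$ and $X_j,Y_j\in\mathbb R$, for $j=1,\dots,p$. For $c\ne0$, put
$$\rho=|c|^2,\quad\varphi=\arg c,\quad\delta=\rho^{\nu(p+2)},\quad\Pi_0=\frac{\delta^2}{\sin^2\varphi+\delta^6},\quad\Pi_1=\frac{\delta^2}{\cos^2\varphi+\delta^6},$$
$$f=D(X/\rho^2)^2+\rho^{-2g-2}\sum_j(Y_j/\rho)^2 .$$
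Define the field $\mathcal F$ by its components:
$$\begin{aligned}\mathcal F_c&=\big(i+\delta^5(\tfrac14-f)\big)c,\\ \mathcal F_{U_j}&=i\rho^{-\nu j}U_j+\Pi_0(\rho-U_j),&\qquad\mathcal F_{X_j}&=\Pi_1(\operatorname{Re}U_j-X_j),\\ \mathcal F_{V_j}&=2i\rho^{-2}X_jV_j+\Pi_0(\rho-V_j),&\mathcal F_{Y_j}&=\Pi_1(\operatorname{Im}V_j-Y_j).\end{aligned}$$
The pulse $\Pi_0$ resets the oscillators $U_j,V_j$, and the pulse $\Pi_1$ samples them a quarter turn later. If $\rho=O(\bar\rho/H)$ and all registers are $O(\rho)$, then
$$0\le f=O(\delta^{-1}),\qquad|\mathcal F|=O(\delta^{-4}).\tag{7}$$

**Lemma B.2.** *Let $0<\rho_0\le\bar\rho/H$ and $\delta_0=\rho_0^{\nu(p+2)}$. Suppose that $dz/d\tau=\mathcal F(z)+E(\tau)$ on an interval of length $4\pi$, on which*
$$\int|E|\,d\tau=O(\delta_0^5),\qquad\rho=\rho_0\big(1+O(\delta_0^4)\big),$$
*and all registers are $O(\rho_0)$. Then $f=f_*(1/\rho_0)+O(\rho_0)$ at the right endpoint.*

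*Proof.* We have $d\varphi/d\tau=1+\operatorname{Im}(E_c/c)$. After shifting $\tau$, this gives $\varphi=\tau+O(\delta_0^4)$. Hence $\Pi_0$ is within a constant factor of $\delta_0^2/(\sin^2\tau+\delta_0^6)$, and likewise for $\Pi_1$ with the cosine.

Call the intervals of radius $\delta_0$ around $\pi\mathbb Z$ *reset windows*, and those around $\frac\pi2+\pi\mathbb Z$ *sampling windows*. The integral of $\Pi_0$ is at least a constant times $1/\delta_0$ over each reset window, and is $O(\delta_0)$ outside them. The same holds for $\Pi_1$ and the sampling windows.

If $dy/d\tau=\Pi(b-y)+E$ with $\Pi\ge0$, variation of constants on $[\tau_1,\tau_2]$ gives, for any constant $b_0$,
$$|y(\tau_2)-b_0|\le e^{-\int\Pi}\,|y(\tau_1)-b_0|+\sup|b-b_0|+\int|E|.\tag{8}$$

Let $(U,X)$ be either $(U_j,X_j)/\rho_0$ or $(V_j,Y_j)/\rho_0$. Both entries are $O(1)$, and
$$\frac{dU}{d\tau}=i\omega U+\Pi_0(b-U)+E_1,\qquad\frac{dX}{d\tau}=\Pi_1(LU-X)+E_2 .$$
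Here $L$ is $\operatorname{Re}$ or $\operatorname{Im}$, $b=1+O(\delta_0^4)$, $\int|E_i|=O(\delta_0^4)$ and $|\omega|\delta_0=O(\rho_0^{2\nu})$.

Suppose that $\omega=\omega_0+O(\beta)$ from time $\tau_0$ onwards, where $\omega_0$ is constant and $\beta\ge\rho_0^{2\nu}$. We claim that
$$X=Le^{i\pi\omega_0/2}+O(\beta)\quad\text{from time }\tau_0+2\pi\text{ onwards}.\tag{9}$$
By (8), with $i\omega U$ treated as an error, $U=1+O(\beta)$ at the end of each complete reset window. Until the next reset window, $dU/d\tau-i\omega_0U$ has absolute integral $O(\beta)$. So $U=e^{i\pi\omega_0/2}+O(\beta)$ throughout the intervening sampling window.

By (8), the estimate in (9) holds at the end of the first such sampling window, which comes before $\tau_0+2\pi$. Between sampling windows $X$ moves by $O(\delta_0)$, and during later ones (8) preserves the estimate. There are boundedly many windows, so (9) follows.

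Write $x_j=x_j(1/\rho_0)$. Apply (9) to $(U_j,X_j)$ with $\omega_0=\rho_0^{-\nu j}$ and $\beta=\rho_0^{2\nu}$. On the second half of the interval, this gives
$$X_j/\rho^2=x_j+O(\rho_0^{2\nu-1}).$$
On that half, apply (9) to $(V_j,Y_j)$ with $\omega_0=2x_j$ and $\beta=\rho_0^{2\nu-1}$. At the endpoint, this gives
$$Y_j/\rho=\sin(\pi x_j)+O(\rho_0^{2\nu-1}).$$
The resulting error in $f$ is $O(\rho_0^{-2g-2}\rho_0^{2\nu-1})=O(\rho_0^3)$. ∎

**The Polynomial** Put
$$\Theta=\rho^K(\sin^2\varphi+\delta^6)(\cos^2\varphi+\delta^6).$$
Since $\sin^2\varphi=z_2^2/\rho$ and $\cos^2\varphi=z_1^2/\rho$, we can fix an integer $K=K(p,g)$ so that $W=\Theta\mathcal F$ is a polynomial map with rational coefficients which vanishes when $c=0$. Let $n=K+19\nu(p+2)$, so that $\rho^n=\rho^K\delta^{19}$. Define
$$\psi(v)=\sum_{j=0}^{n-1}\frac{\tanh^{2j+1}v}{2j+1},\qquad\text{so that}\qquad\frac{d\psi}{dv}=1-\tanh^{2n}v .$$
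The function $\psi$ is odd, increasing, $1$-Lipschitz, bounded by $n$, and strictly concave on $[0,\infty)$. With $z=\psi(v)$, define $P$ by
$$P(\tanh v)=z+\alpha W(z).$$
Here $\alpha>0$ is a rational number, computed from $D$ so that on $[-n,n]^{6p+2}$
$$\alpha\operatorname{Lip}(W)\le\tfrac12,\qquad\alpha\max|W|<v_*-\psi(v_*),\quad\text{where }v_*=\frac{\bar\rho}{2H}.\tag{10}$$

*Proof of Proposition 4.4.* Part (a) follows from the first bound in (10), because $\psi$ is increasing and $1$-Lipschitz.

Let $T\ge1$ and define the *leak* $\ell_i=Tv_i/z_i-1$, extended continuously to $v_i=0$. By concavity, $\ell_i$ increases with $|z_i|$ and is positive when $z_i\ne0$. Equation (3) becomes
$$\dot z_i=(1-\tanh^{2n}v_i)\big(\alpha W_i(z)-\ell_iz_i+e_i\big).\tag{11}$$

For a block $Z$ of coordinates, meaning the clock or one register, put $\|Z\|^2=2\sum_{i\in Z}\int_0^{v_i}\psi$. Near the origin,
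$$|Z|^2\le\|Z\|^2=|Z|^2\big(1+O(|Z|^{2n})\big).$$
Moreover $\frac12\frac d{dt}\|Z\|^2=\sum_{i\in Z}z_i\dot v_i$, to which the rotations in $\mathcal F$ contribute nothing. For the clock,
$$\frac12\frac d{dt}\|c\|^2=\alpha\Theta\rho\,\delta^5\big(\tfrac14-f\big)-\sum_{i=1,2}\ell_iz_i^2+\sum_{i=1,2}z_ie_i.\tag{12}$$
For a register $Z$ with pulse $\Pi$ and target $b\in\{\rho,\operatorname{Re}U_j,\operatorname{Im}V_j\}$,
$$\frac12\frac d{dt}\|Z\|^2\le\alpha\Theta\Pi\,|Z|\big(|b|-|Z|\big)-\sum_{i\in Z}\ell_iz_i^2+|Z||e|.\tag{13}$$
The terms containing $\Theta$ are read as zero when $c=0$. Near the origin and for $e=0$, the right side of (13) is negative whenever $Z\ne0$ and $\|Z\|\ge2|b|$. We define *clock time* $\tau$ by $d\tau=\alpha\Theta\,dt$.

**Part (b).** Let $e=0$. At a maximum of $|v_i|$ over the attractor of (3), we have $T|v_i|-|z_i|\le\alpha|W_i|$. By (10), $|v_i|<v_*$ on the attractor. Hence $\rho_0:=\max\|c\|^2$, taken over the attractor, is at most $\bar\rho/H$. Applying (13) at the maximum of each register gives
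$$\|U_j\|,\|V_j\|\le2\rho_0,\qquad\|X_j\|,\|Y_j\|\le4\rho_0.\tag{14}$$

Consider a rest point with $c\ne0$. The larger clock coordinate has $z_i^2\ge\rho/2$ and the larger leak, so (12) gives $\max(\ell_1,\ell_2)\le\alpha\Theta\delta^5/2$. But $|W_c|\ge\Theta|c|$, so (11) gives $\max(\ell_1,\ell_2)\ge\alpha\Theta$, a contradiction. Thus every rest point has $c=0$, hence $W=0$, and hence $z=0$.

Now let $D$ have no integer root. By (14), it suffices to show that $\rho_0=0$. Suppose otherwise, and take a solution in the attractor with $\|c\|^2=\rho_0$ at $t=\tau=0$. By (12),
$$\frac12\frac d{d\tau}\|c\|^2\le\frac14\rho_0\delta_0^5 .$$
Going backwards in time, $\|c\|^2$ therefore stays in $[\rho_0(1-2\pi\delta_0^5),\rho_0]$ while $\tau\ge-4\pi$. So $\Theta$ stays bounded below, $\tau$ reaches $-4\pi$ in finite time, and $\rho=\rho_0(1+O(\delta_0^5))$ on this interval.

Integrate (12) over the interval. Since $\|c\|$ ends at its maximum,
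$$\int\sum_{i=1,2}\ell_iz_i^2\,dt\le\pi\rho_0\delta_0^5 .$$
The larger clock coordinate has $z_i^2\ge\rho_0/4$. By (14) it exceeds every register coordinate in modulus, so it has the largest leak of all. Therefore
$$\int\max_i\ell_i\,dt\le4\pi\delta_0^5,$$
whatever the value of $T\ge1$. Also $\tanh^{2n}v_i=O(\rho_0^n)=O(\delta_0^{19})$. By (7) and (11), it follows that $dz/d\tau=\mathcal F(z)+E$ with $\int|E|\,d\tau=O(\delta_0^5)$.

Lemmas B.2 and B.1 now give $f>\frac14$ at $t=0$. By (12), $\|c\|$ has a negative derivative there, which contradicts its maximality.

**Part (c).** Let $T=1$. Take $R_\pm$ from Lemma B.1 and put $\rho_\pm=1/R_\pm$, so that $\rho_-<\rho_+$. Choose them so that $\rho_+\le\min(\alpha,\bar\rho/H)$. Let $\mathcal R$ be the compact region
$$\rho_-\le\|c\|^2\le\rho_+,\qquad\|U_j\|,\|V_j\|\le2\rho_+,\qquad\|X_j\|,\|Y_j\|\le4\rho_+ .$$
Let $\mathcal O$ be the set of its interior points with $\big|\,\|c\|^{-2}-(R_--\frac12)\big|<\frac14$. We show that solutions from $\mathcal O$ never reach the boundary of $\mathcal R$.

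By (13) and compactness, for small $e_0$ the flow points strictly inward on each face defined by a register.

On $\mathcal R$ we have $\Theta\ge\rho^K\delta^{12}$, $\ell_i=O(\rho^K\delta^{19})$ and $\delta\le\alpha$. Hence $\ell_i/(\alpha\Theta)=O(\delta^6)$. Choose also $e_0\le\min_{\mathcal R}\alpha\Theta\delta^7$. Then (7), (11) and (12) give
$$\frac{dz}{d\tau}=\mathcal F(z)+O(\delta^5),\qquad\frac12\frac d{d\tau}\|c\|^2=\rho\,\delta^5\big(\tfrac14-f+O(\delta)\big).\tag{15}$$
In particular, $\ln\|c\|^2$ changes at rate $O(\delta^4)$ in clock time.

Suppose that a solution first meets the boundary at $\|c\|^2=\rho_\pm$. Then $\ln\|c\|^2$ has changed by at least $\rho_-/4$, so more than $4\pi$ units of clock time have passed. Lemma B.2 applies to the last $4\pi$ units, with $\rho_0=\rho_\pm$. By Lemma B.1 and (15), $\|c\|$ is strictly increasing if the level is $\rho_-$ and strictly decreasing if it is $\rho_+$. Either contradicts arrival from the interior.

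So the solution stays in $\mathcal R$. There both $|c|$ and $|\dot v|\ge|\dot c|\ge\alpha\Theta|c|/2$ are bounded below by positive constants. ∎

*Proof of Theorem 4.1.* Use the game $\Gamma(P)$, with $M$ depending only on $p$ and $g$. By (2) and Proposition 4.4(a),
$$\frac d{dt}|v-v'|\le-\big(T-\tfrac12\big)|v-v'|+O\big(|\xi^\perp|+|\xi'^\perp|\big).\tag{16}$$

Suppose that $D$ has no integer root and $T\ge1$. A bounded entire solution has $\xi^\perp=\xi'^\perp=0$, then $v=v'$ by (16), and then $v=0$ by Proposition 4.4(b). So statement 1 holds.

Suppose that $D$ has an integer root. Take $T$ close to $1$ and $v(0)\in\mathcal O$, with $v-v'$, $\xi^\perp$ and $\xi'^\perp$ initially small. This gives an open set of initial strategies. The last three quantities stay small by (2) and (16), and $v$ stays bounded. Hence $v$ solves (3) at rate $1$ with a disturbance of size at most $e_0$.

By Proposition 4.4(c), $|\dot v|\ge\kappa$ for all time. The trajectory has compact closure in $\operatorname{int}\Delta$, and $v$ is a smooth function of the strategies. This closure therefore contains no QRE, so statement 2 holds. Deciding between the two statements would decide Hilbert's tenth problem. ∎

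*Proof of Theorem 4.2.* We multiply $P$ by a gain $\gamma$ which the agents generate themselves. It will satisfy $\gamma\le T$ at every rate, and $\gamma/T\to1$ as $T\to0$.

**The game.** Put $\sigma(b)=(1+\tanh b)/2$. Add coordinates $a_1,b_1,a_2,b_2,y$. Write $\sigma_j=\sigma(b_j)$ and $\gamma=(1-\sigma_1)^L\sigma_2$, where $L$ is an absolute constant fixed below. Define a polynomial map $\hat P$ of the hyperbolic tangents of all coordinates by
$$\hat P_{a_1}=\sigma_1^4,\qquad\hat P_{b_1}=\tfrac12-\tanh a_1,\qquad\hat P_{a_2}=\sigma_1\sigma_2,\qquad\hat P_{b_2}=\sigma_1-\tanh a_2,$$
$$\hat P_v=\gamma\,P(\tanh v),\qquad\hat P_y=\tanh^2v_1+\tanh^2v_2-\sigma_1 .$$
Consider $\Gamma(\hat P)$, with $M$ depending only on $p,g,\varepsilon$ and satisfying $2^{-M}\le\varepsilon/2$.

**The gain.** On the attractor, $\xi^\perp=\xi'^\perp=0$. Each of the pairs $(a_1,b_1')$ and $(a_1',b_1)$ then solves a system
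$$\dot a=-Ta+\Phi(b),\qquad\dot b=-Tb+c_0-\tanh a,$$
with $c_0$ constant and $\Phi$ bounded and strictly increasing. Such a system has a rest point $(\bar a,\bar b)$ by Brouwer's theorem, and both eigenvalues there have real part $-T$. The function
$$\int_{\bar a}^a(\tanh s-\tanh\bar a)\,ds+\int_{\bar b}^b(\Phi(s)-\Phi(\bar b))\,ds$$
is positive away from the rest point. Its derivative there is
$$-T(a-\bar a)(\tanh a-\tanh\bar a)-T(b-\bar b)(\Phi(b)-\Phi(\bar b))<0 .$$
So the rest point is the only bounded entire solution, and $\sigma_1=\sigma_1'$ is constant on the attractor. The same argument now applies to $(a_2,b_2')$ and $(a_2',b_2)$. The resting values satisfy
$$\tanh(\sigma_1^4/T)+Tb_1=\tfrac12,\qquad\tanh(\sigma_1\sigma_2/T)+Tb_2=\sigma_1.\tag{17}$$

The left sides increase in $b_1$ and $b_2$ respectively. Evaluate the first at $\sigma_1^4=T/4$ and at $\sigma_1^4=T$, where $Tb_1=O(T\ln(1/T))$. Since $\tanh\frac14<\frac12<\tanh1$, we get $T/4<\sigma_1^4<T$ for small $T$.

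The second left side is below $\sigma_1$ at $\sigma_2=T$. At $\sigma_2=T(1+\sigma_1)$ it equals $\sigma_1+\sigma_1^2+O(\sigma_1^3)$, which exceeds $\sigma_1$. Hence there is an absolute constant $T_0>0$ such that
$$T<\sigma_2<T(1+\sigma_1)\quad\text{for all }T\le T_0 .$$
For $T\ge T_0$, (17) gives $b_1\ge-1/(2T_0)$, so $\sigma_1$ is bounded below. Fix $L\ge1$ so that $(1-\sigma_1)^L\le T_0$ on this range. Then $0<\gamma\le T$ for all $T$, and $\gamma/T\to1$ as $T\to0$.

**The two cases.** On the attractor, after a change of time scale, $(v,v')$ follows the dynamics of $\Gamma(P)$ at rate $T/\gamma\ge1$. By (16) and Proposition 4.4(b), the QRE is unique, with $v=v'=0$ and $y=y'=-\sigma_1/T<0$. If $D$ has no integer root, this QRE is the whole attractor, for every $T>0$.

Suppose that $D$ has an integer root. Fix $T$ so small that $T/\gamma$ is close to $1$ and $\sigma_1<\kappa/4$. Start with $v,v'\in\mathcal O$ close together, with $\xi^\perp,\xi'^\perp$ small, and with both agents' coordinates $a_j,b_j$ near their resting values.

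The linearisation of the system for these eight coordinates is block triangular with stable blocks. They therefore stay near their resting values and converge to them. As in the proof of Theorem 4.1, Proposition 4.4(c) then applies to both $v$ and $v'$. So Q-Learning robustly fails to converge, and the lower limits of $y$ and $y'$ are at least $\kappa/(2T)$.

**Payoffs.** Multiply $\Gamma(\hat P)$ by a positive rational so that all payoffs have modulus at most $\varepsilon/4$. This only changes the units of time and exploration. Add $\varepsilon/4$ to every payoff. Add a further $1-\varepsilon/2$ whenever all $M$ entries in row $y$ of the opponent's action equal $1$. The game remains symmetric, with rational payoffs in $[0,1]$.

When $\xi^\perp=0$, an agent sets all these entries to $1$ with probability $\sigma(y)^M$. At the QRE this is at most $2^{-M}$, so each agent earns at most $\varepsilon$. On the non-convergent trajectories above, $\xi^\perp$ and $\xi'^\perp$ tend to zero, so the lower limit of each payoff is at least
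$$(1-\varepsilon/2)\,\sigma\big(\kappa/(2T)\big)^M .$$
This exceeds $1-\varepsilon$ for all sufficiently small $T$. Thus statement 1 holds when $D$ has no integer root, and statement 2 holds when it has one. ∎
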